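\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{A short construction of strong solutions to beta-Jacobi processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kahn's theorem on the beta-Jacobi system of $n$ particles in $[0,1]$. For $\beta>0$ and $p\wedge q>n-1$, we construct a global, pathwise unique strong solution from any ordered initial condition. At positive times, two collisions inside $(0,1)$ never occur together, and if $p\wedge q-n+1\ge1/\beta-1$, two particles never meet at zero or one. The construction runs the unmodified equation and moves the particles slightly apart whenever a gap becomes small. One Lyapunov function shows that the total displacement vanishes in the limit. The only tools are It\^o's formula and the existence theorem for equations with Lipschitz coefficients.
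\end{abstract}

\section{Introduction}

Fix $n\ge1$, $\beta>0$, $p,q\ge0$ and a Brownian motion $\B=(B^1,\dots,B^n)$. The beta-Jacobi system for $\Lambda=(\lambda^1,\dots,\lambda^n)$ is
\begin{equation}\label{eq:J}\tag{J(p,q)}
d\lambda^i_t=2\sqrt{\lambda^i_t(1-\lambda^i_t)}\,dB^i_t+\beta\Bigl[p-(p+q)\lambda^i_t+\sum_{j\ne i}\frac{\lambda^i_t(1-\lambda^j_t)+\lambda^j_t(1-\lambda^i_t)}{\lambda^i_t-\lambda^j_t}\Bigr]dt,\quad 1\le i\le n .
\end{equation}
Its state space is the closure $\bar D$ of $D=\{x\in\R^n:0<x_1<\dots<x_n<1\}$. We abbreviate it as $d\Lambda_t=\sigma(\Lambda_t)d\B_t+b(\Lambda_t)dt$, with $\sigma$ diagonal, and we set
\[
w(u)=u(1-u),\qquad G(u,v)=\frac{u(1-v)}{v-u},\qquad a=\beta(p-n+1),\qquad a'=\beta(q-n+1).
\]
The numerator $u(1-v)+v(1-u)$ equals both $2w(u)+(v-u)(1-2u)$ and $2u(1-v)+(v-u)$. This gives two expressions of the drift, valid for $0\le x_1<\dots<x_n\le1$ and $\xi\in\R^n$:
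\begin{align}
b_i(x)&=a(1-x_i)-a'x_i+2\beta\sum_{j\ne i}\frac{w(x_i)}{x_i-x_j},\label{eq:b1}\\
\xi\cdot b(x)&=\beta\sum_i\bigl(p-n+2i-1-(p+q)x_i\bigr)\xi_i+2\beta\sum_{i<j}G(x_i,x_j)(\xi_j-\xi_i).\label{eq:b2}
\end{align}

For small $\beta$ the process reaches $\partial D$, where the drift is singular or the noise degenerates. Assuming $\beta<1$ and $p\wedge q-n+1>0$, Kahn \cite[Theorem 2.3]{Kahn} proved strong existence and uniqueness until two particles meet at zero or one. He also showed that no double collision occurs before that time, and that this time is infinite when $p\wedge q-n+1\ge1/\beta-1$. Theorem \ref{thm:main} below contains these statements. Under the same condition $p\wedge q-n+1>0$, it gives a solution for all times, all $\beta>0$ and all initial conditions in $\bar D$.

Our construction treats all of $\partial D$ at once. We run \eqref{eq:J} until one of the $n+1$ gaps, including the two gaps to the edges, shrinks to $\eps$. We then spread the particles by a jump of order $\eps$ and start again. For a suitable $\gamma<1$, each jump raises the bounded function
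\[
V(x)=\sum_{0\le i<j\le n+1}(x_j-x_i)^\gamma,\qquad x_0=0,\quad x_{n+1}=1,
\]
by at least a constant times $\eps^\gamma$, while the drift of $V$ between jumps is bounded below. So on a bounded time interval there are $O(\eps^{-\gamma})$ jumps on average, of total size $O(\eps^{1-\gamma})$. Since the dynamics contracts the $\ell^1$ distance in mean, the restarted processes converge as $\eps\to0$, and their limit is a strong solution.

Section \ref{sec:results} states the results. Section \ref{sec:prop} contains three estimates, which are put together in Section \ref{sec:proof}. The Appendix records the one existence theorem that we quote. We first review earlier work and the ideas taken from it.

\paragraph{Link with multivalued equations.}
For $\beta=1$ the system describes the eigenvalues of Doumerc's matrix Jacobi process \cite{Dou}. Demni \cite{Dem} solved it for $p\wedge q-n+1>1/\beta$ with the multivalued equations of C\'epa and L\'epingle \cite{Cepa,CL97}. Outside this range the relevant potential need not be convex. Following his work with Jourdain on the beta-Wishart system \cite{JK}, Kahn glues together four auxiliary systems, which he solves by multivalued equations and changes of measure. For double collisions he relies on a theorem of L\'epingle \cite{Lep}. None of these results is used here.

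\paragraph{Link with symmetric polynomials.}
Graczyk and Ma{\l}ecki \cite{GM} treated the non-colliding regime $\beta\ge1$ by passing to symmetric polynomials of the particles. Ma{\l}ecki \cite{Mal} recently extended this method to a large class of systems with weak or degenerate repulsion. He builds a weak solution in invariant coordinates, excludes boundary terms and sticking by a local time analysis on each face of the chamber, and concludes with the Yamada--Watanabe theorem. In particular he continues the beta-Wishart system past multiple collisions at zero \cite[Proposition 18]{Mal}; see \cite{LMS} for particles of both signs. One can expect that theory to adapt to \eqref{eq:J}, so we claim no priority for global existence. Our contribution is the proof, which needs no weak solution, no change of coordinates and no local time.

\paragraph{Link with other works.}
Restarting a Bessel process at $\eps$ whenever it hits zero is a known approximation, used for instance by Sheffield \cite{She}. The multidimensional version here rests on Lemma \ref{lem:V}. Lemma \ref{lem:stab} is the $\ell^1$ uniqueness argument of \cite{GM}, also used in \cite{Kahn}, with jumps allowed. Lemma \ref{lem:polar} is a local form of McKean's logarithm argument \cite{McK}. We apply it to sums of the lowest particles, as in \cite{JK,Kahn}, and to variances of clusters, as in \cite{CL07}. Weighting by the inverse of the frozen diffusion coefficient appears in the work of Andraus, Hufnagel and Ma{\l}ecki \cite{AHM}, who exclude simultaneous collisions for general systems with positive diffusion and repulsion coefficients.

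\section{Results}\label{sec:results}

We work with a filtration $(\mathcal F_t)$ satisfying the usual conditions, for which $\B$ is a Brownian motion and $\Lambda_0$ is $\mathcal F_0$-measurable. Let $T\le\infty$ be a stopping time. A \emph{solution on $[0,T)$} is a continuous adapted process in $\bar D$ such that, almost surely, its coordinates are distinct for almost every $t<T$, the function $b(\Lambda)$ is locally integrable on $[0,T)$, and the integral form of \eqref{eq:J} holds on $[0,T)$. It is \emph{strong} if it is adapted to the augmented filtration of $(\Lambda_0,\B)$.

\begin{remark}\label{rem:sym}
By \eqref{eq:b1}, the reflection $x\mapsto(1-x_n,\dots,1-x_1)$ exchanges $p$ and $q$ in the system, the driving noise becoming $(-B^n,\dots,-B^1)$. Statements about the edge one therefore follow from statements about the edge zero.
\end{remark}

\begin{theorem}\label{thm:main}
Let $\beta>0$ and $p\wedge q-n+1>0$, and let $\Lambda_0\in\bar D$ be independent of $\B$. Then \eqref{eq:J} has a strong solution $\Lambda$ on $[0,\infty)$, and almost surely $\Lambda_t\in D$ for almost every $t$. Any solution on an interval $[0,T)$, with the same $\Lambda_0$ and $\B$, coincides with $\Lambda$ on $[0,T)$.

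Suppose in addition that $n\ge2$ and $\lambda^2_0(1-\lambda^{n-1}_0)>0$ a.s. Let $\zeta=\lim_{\eps\to0}\zeta_\eps$, where
\[
\zeta_\eps=\inf\{t\ge0:\lambda^1_t\le\eps,\ \lambda^2_t-\lambda^1_t\le\eps\}\wedge\inf\{t\ge0:\lambda^n_t\ge1-\eps,\ \lambda^n_t-\lambda^{n-1}_t\le\eps\}.
\]
Then:
\begin{enumerate}
\item[(i)] if $p\wedge q-n+1\ge\frac1\beta-1$, then $\zeta=\infty$ a.s.;
\item[(ii)] almost surely, there are no $t\in(0,\zeta)$ and $1\le i<j\le n-1$ with $\lambda^i_t=\lambda^{i+1}_t$ and $\lambda^j_t=\lambda^{j+1}_t$.
\end{enumerate}
\end{theorem}

\begin{remark}
Taking $\beta<1$ and restricting $\Lambda$ to $[0,\zeta)$ gives \cite[Theorem 2.3]{Kahn}. The first part of the theorem also provides the continuation beyond $\zeta$ asked for in \cite[Remark 2.4]{Kahn}.
\end{remark}

Assertions (i) and (ii) will follow from the next statement.

\begin{proposition}[Collisions]\label{prop:coll}
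Let $\beta>0$ and $p\wedge q-n+1>0$. Let $\Lambda$ be a solution on $[0,\infty)$ which a.s.\ lies in $D$ for almost every $t$. Almost surely, for all $t>0$ and $1\le k\le n$:
\begin{enumerate}
\item[(a)] $\lambda^k_t>0$ if $k\beta(p-n+k)\ge2$, and $\lambda^{n-k+1}_t<1$ if $k\beta(q-n+k)\ge2$;
\item[(b)] at most one index $i$ satisfies $0<\lambda^i_t=\lambda^{i+1}_t<1$.
\end{enumerate}
\end{proposition}

\section{Properties of the solutions}\label{sec:prop}

From now on $a,a'>0$. We write $|x|=\sum_i|x_i|$ and $w_i=w(x_i)$. The generator on $D$ is
\[
\A=\sum_{i=1}^n\bigl(2w_i\,\partial_i^2+b_i\,\partial_i\bigr).
\]

The first lemma compares solutions that are perturbed by jumps. By a \emph{perturbation} we mean an adapted, right-continuous, piecewise constant process $K$ in $\R^n$ with finitely many jumps on bounded intervals. Its size is $\|K\|_t=|K_0|+\sum_{0<s\le t}|K_s-K_{s-}|$. We consider the equation
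\begin{equation}\label{eq:pert}
X_t=\Lambda_0+\int_0^t\sigma(X_s)\,d\B_s+\int_0^tb(X_s)\,ds+K_t .
\end{equation}
As before, $X$ is adapted, takes values in $\bar D$, has distinct coordinates at almost every time, and the last integral converges absolutely.

\begin{lemma}\label{lem:stab}
Let $X$ and $Y$ satisfy \eqref{eq:pert} on $[0,\tau]$ with perturbations $K$ and $K'$, where $\tau$ is a bounded stopping time. Then
$\E|X_\tau-Y_\tau|\le\E\|K\|_\tau+\E\|K'\|_\tau$.
\end{lemma}

\begin{proof}
Let $x,y\in\bar D$ each have distinct coordinates, and put $\xi_i=\sgn(x_i-y_i)$, with $\sgn 0=0$. Let $i<j$. If $\xi_j>\xi_i$, then $x_i\le y_i<y_j\le x_j$, so $G(x_i,x_j)\le G(y_i,y_j)$. If $\xi_j<\xi_i$, the reverse inequality holds for the same reason. Hence \eqref{eq:b2} gives
\begin{equation}\label{eq:mono}
\sum_i\sgn(x_i-y_i)\bigl(b_i(x)-b_i(y)\bigr)\le0 .
\end{equation}
Let $Z=X-Y$ and $\phi(u)=\sqrt{u^2+\eta^2}$. The function $\phi$ is $1$-Lipschitz, and $(\sqrt{w(u)}-\sqrt{w(v)})^2\le|w(u)-w(v)|\le|u-v|$. It\^o's formula between the jumps therefore yields
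\[
|Z_\tau|\le n\eta+\|K\|_\tau+\|K'\|_\tau+M^\eta_\tau+\int_0^\tau\sum_i\Bigl[\phi'(Z^i_s)\bigl(b_i(X_s)-b_i(Y_s)\bigr)+2|Z^i_s|\phi''(Z^i_s)\Bigr]ds,
\]
where $M^\eta_\tau=\sum_i\int_0^\tau\phi'(Z^i_s)(\sigma_{ii}(X_s)-\sigma_{ii}(Y_s))dB^i_s$. As $\eta\to0$, we have $\phi'(u)\to\sgn u$ and $|u|\phi''(u)\to0$ for every $u$, and both functions are bounded by $1$. By dominated convergence and \eqref{eq:mono}, the time integral a.s.\ has a nonpositive limit, while $M^\eta_\tau$ converges in $L^2$ to a centred variable. It remains to take expectations in the limiting inequality.
\end{proof}

The second lemma is the key estimate. Fix
\[
0<\theta<\min(1,\beta,a/2,a'/2),\qquad\gamma=1-\theta .
\]
The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n,\beta,p,q,\theta$. Writing $g_{ij}=x_j-x_i$, with $x_0=0$ and $x_{n+1}=1$, set
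\[
V=\sum_{0\le i<j\le n+1}g_{ij}^\gamma,\qquad
W=\sum_{i=1}^n\bigl(x_i^{-\theta}+(1-x_i)^{-\theta}\bigr)+\sum_{1\le i<j\le n}\frac{w_i+w_j}{g_{ij}^{1+\theta}} .
\]

\begin{lemma}\label{lem:V}
On $D$ we have $\A V\ge cW-C$ and $|b|^{1+\theta}\le CW$. Moreover $W(x)\to\infty$ as $x\to\partial D$.
\end{lemma}

\begin{proof}
The bound on $b$ follows from \eqref{eq:b1}, since $w_i+w_j\le1\le W$. As $x$ tends to $z\in\partial D$, the first sum in $W$ blows up if $z_1=0$ or $z_n=1$, and the second one does otherwise. We now bound $\A V$, using \eqref{eq:b1} throughout.

\emph{Distances to the edges.} With $h(u)=u^\gamma(1-u)$,
\[
\A\sum_ix_i^\gamma=\gamma\sum_i\bigl[(a-2\theta)(1-x_i)x_i^{-\theta}-a'x_i^\gamma\bigr]+2\beta\gamma\sum_{i<j}\frac{h(x_j)-h(x_i)}{x_j-x_i}\ \ge\ c\sum_ix_i^{-\theta}-C,
\]
because $a>2\theta$ and $h'\ge-2$ on $(0,1)$. By Remark \ref{rem:sym}, likewise $\A\sum_i(1-x_i)^\gamma\ge c\sum_i(1-x_i)^{-\theta}-C$.

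\emph{Distances between particles.} For $1\le i<j\le n$,
\begin{equation}\label{eq:gap}
\A g_{ij}^\gamma=2\gamma(\beta-\theta)\frac{w_i+w_j}{g_{ij}^{1+\theta}}-\gamma(a+a')g_{ij}^\gamma+2\beta\gamma\sum_{k\ne i,j}g_{ij}^{\gamma-1}\Bigl(\frac{w_j}{x_j-x_k}-\frac{w_i}{x_i-x_k}\Bigr).
\end{equation}
The first term is the one we want, since $\beta>\theta$, and the second is bounded. We sum the third over all pairs and group the result by triples. For a triple $i<j<k$, put
\[
\omega_i=\frac{w_i}{g_{ij}g_{ik}}\ge0,\qquad\omega_j=-\frac{w_j}{g_{ij}g_{jk}},\qquad\omega_k=\frac{w_k}{g_{ik}g_{jk}}\ge0 .
\]
The sum $\omega_i+\omega_j+\omega_k$ is the second divided difference of the quadratic polynomial $w$, so it equals $-1$. The triple therefore contributes $2\beta\gamma$ times
\begin{multline*}
g_{ij}^\gamma(\omega_i+\omega_j)+g_{jk}^\gamma(\omega_j+\omega_k)+g_{ik}^\gamma(\omega_i+\omega_k)\\
=(g_{ik}^\gamma-g_{jk}^\gamma)\,\omega_i+(g_{ik}^\gamma-g_{ij}^\gamma)\,\omega_k-g_{ij}^\gamma-g_{jk}^\gamma\ \ge\ -2,
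\end{multline*}
as $g_{ik}$ is the largest of the three distances. Adding these bounds proves the lemma.
\end{proof}

The last lemma identifies points that are never visited. Call $z\in\bar D$ \emph{repelling} if there is a polynomial $f$ with rational coefficients such that $f>0$ on $D$, $f(z)=0$, and
\begin{equation}\label{eq:log}
\A\log f=\frac1f\Bigl(\A f-\frac{\Gamma f}f\Bigr),\qquad\text{where }\Gamma f=2\sum_iw_i(\partial_if)^2,
\end{equation}
is bounded below on $U\cap D$ for some neighbourhood $U$ of $z$.

\begin{lemma}\label{lem:polar}
Let $\Lambda$ be as in Proposition \ref{prop:coll}. Almost surely, there is no $t>0$ at which $\Lambda_t$ is repelling.
\end{lemma}

\begin{proof}
In the definition, we may take for $U$ an open ball with rational centre and radius. Dividing $f$ by an integer, we may also assume $f\le1$ on $\bar D$. Fix such a pair $(f,U)$, with $\A\log f\ge-L$ on $U\cap D$ and $L\ge0$. Fix rationals $0<r<r'$ and $0<\eta<1$, and consider the event
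\[
E=\bigl\{f(\Lambda_r)\ge\eta,\text{ and for some }t\in[r,r'],\ \Lambda([r,t])\subset U\text{ and }f(\Lambda_t)=0\bigr\}.
\]
For $0<\delta<\eta$, let $\tau=r'\wedge\inf\{t\ge r:\Lambda_t\notin U\text{ or }f(\Lambda_t)\le\delta\}$. On $E$ we have $f(\Lambda_\tau)=\delta$. Apply It\^o's formula to $-\log f\ge0$ on $[r,\tau]$. The stochastic integral has a bounded integrand and $\Lambda_t\in D$ for almost every $t$, so
\[
\P(E)\log\frac1\delta\le\E\bigl[-\log f(\Lambda_\tau)\,;\,f(\Lambda_r)\ge\eta\bigr]\le\log\frac1\eta+Lr' .
\]
Letting $\delta\to0$ gives $\P(E)=0$. There are countably many such events.

Suppose now that $\Lambda_t$ is repelling for some $t>0$, with associated pair $(f,U)$. The path stays in $U$ on an interval $[t_0,t]$ with $0<t_0<t$. The times at which it lies in $D$ form a dense open set, so $\Lambda_r\in D$ for some rational $r\in(t_0,t)$. Then $f(\Lambda_r)>0$, and one of the events $E$ occurs.
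\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We deal with the collisions first.

\begin{proof}[Proof of Proposition \ref{prop:coll}]
By Lemma \ref{lem:polar}, it suffices to show that the configurations to be excluded are repelling.

(a) By Remark \ref{rem:sym} we need only consider the edge zero. Let $z\in\bar D$ have exactly $m\ge k$ zero coordinates, so that $m\beta(p-n+m)\ge k\beta(p-n+k)\ge2$. Take $f=x_1+\dots+x_m$. Then $\Gamma f\le2f$, and \eqref{eq:b2} gives
\[
\A f=m\beta(p-n+m)-\beta(p+q)f-2\beta\sum_{i\le m<j}\frac{x_i(1-x_j)}{x_j-x_i}.
\]
Near $z$ these denominators are bounded away from zero, so $\A f\ge2-Lf$ for some $L$ depending on $z$. By \eqref{eq:log}, $\A\log f\ge-L$ near $z$.

(b) Let $z\in\bar D$ satisfy $0<z_i=z_{i+1}<1$ for at least two indices $i$. Partition the indices $k$ with $0<z_k<1$ into clusters $I$ according to the common value $z_I$ of $z_k$. Thus $\sum_I(\#I-1)\ge2$. Choose rationals $c_I$ with $1<4c_Iw(z_I)<1+\beta$, let $\bar x_I$ be the mean of $(x_k)_{k\in I}$, and take
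\[
f=\sum_Ic_I\sum_{k\in I}(x_k-\bar x_I)^2 .
\]
This polynomial is positive on $D$ and vanishes at $z$. For $k\in I$ we have $\partial_kf=2c_I(x_k-\bar x_I)$ and $\partial_k^2f=2c_I(1-1/\#I)$. Hence, near $z$,
\[
\Gamma f=2\sum_I\sum_{k\in I}(4c_Iw_k)\,c_I(x_k-\bar x_I)^2\le2(1+\beta)f .
\]
Now use \eqref{eq:b2} with $\xi=\nabla f(x)$, and let $x\to z$ in $D$. Since $\xi\to0$, the first sum in \eqref{eq:b2} tends to zero, and so do the terms of the pairs with $z_i\ne z_j$. Pairs with $z_i=z_j\in\{0,1\}$ have $\xi_i=\xi_j=0$. A pair $i<j$ inside a cluster $I$ contributes $4\beta c_Ix_i(1-x_j)$, which tends to $4\beta c_Iw(z_I)$. Including the second order terms, we obtain
\[
\lim_{x\to z}\A f=\sum_I4c_Iw(z_I)\Bigl(\#I-1+\beta\binom{\#I}2\Bigr)>2(1+\beta).
\]
By \eqref{eq:log}, $\A\log f\ge0$ near $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Existence.} For small $\eps$, Lemma \ref{lem:restart} below provides a $D$-valued solution $X^\eps$ of \eqref{eq:pert}, adapted to the augmented filtration of $(\Lambda_0,\B)$, whose perturbation $K^\eps$ satisfies
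\begin{equation}\label{eq:bounds}
\E\|K^\eps\|_t\le C(1+t)\eps^\theta,\qquad\E\int_0^tW(X^\eps_s)\,ds\le C(1+t)\qquad\text{for all }t\ge0 .
\end{equation}
Let $\eps\to0$ along the sequence $2^{-m}$. By Lemma \ref{lem:stab}, $\E|X^\eps_t-X^{\eps/2}_t|\le C(1+t)\eps^\theta$, which is summable. So there is a progressively measurable process $X$ in $\bar D$ such that $X^\eps_t\to X_t$ a.s.\ for each $t$, and hence $dt\otimes\P$-almost everywhere.

Since $W$ blows up at $\partial D$, Fatou's lemma and \eqref{eq:bounds} show that $X\in D$ almost everywhere. Therefore $b(X^\eps)\to b(X)$ almost everywhere. By Lemma \ref{lem:V} and \eqref{eq:bounds}, the family $b(X^\eps)$ is bounded in $L^{1+\theta}([0,t]\times\Omega)$, so this convergence also holds in $L^1([0,t]\times\Omega)$. As $\sigma$ is bounded and continuous, $\sigma(X^\eps)\to\sigma(X)$ in $L^2([0,t]\times\Omega)$. Finally $K^\eps_t\to0$ in $L^1$. Passing to the limit in \eqref{eq:pert}, we find that for each $t$, $X_t$ is a.s.\ equal to
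\[
\Lambda_t:=\Lambda_0+\int_0^t\sigma(X_s)\,d\B_s+\int_0^tb(X_s)\,ds .
\]
The process $\Lambda$ is thus a continuous modification of $X$. It takes values in $\bar D$, lies in $D$ almost everywhere, and can replace $X$ in both integrals. It is a strong solution on $[0,\infty)$.

\emph{Uniqueness.} Let $Y$ be a solution on $[0,T)$. Let $T_m$ be the minimum of $T$ and the first time at which $\int_0^t|b(Y_s)|ds$ reaches $m$. Then $T_m\uparrow T$, and when $T_m=T<\infty$ the integral equation extends $Y$ continuously to time $T$. Lemma \ref{lem:stab} with $K=K'=0$ and $\tau=t\wedge T_m$ gives $Y_\tau=\Lambda_\tau$ a.s. By continuity, $Y=\Lambda$ on $[0,T)$.

\emph{Assertions (i) and (ii).} The time $\zeta_\eps$ is the hitting time of a closed subset of $\bar D$, and these sets decrease to $\{x_2=0\}\cup\{x_{n-1}=1\}$ as $\eps\downarrow0$. By continuity of the paths,
\[
\zeta=\inf\{t\ge0:\lambda^2_t=0\text{ or }\lambda^{n-1}_t=1\}.
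\]
The condition in (i) can be written $2\beta(p\wedge q-n+2)\ge2$. So (i) follows from Proposition \ref{prop:coll}(a) with $k=2$ and the assumption on $\Lambda_0$. Before $\zeta$, every collision between particles takes place inside $(0,1)$, so (ii) follows from Proposition \ref{prop:coll}(b).
\end{proof}

\begin{lemma}\label{lem:restart}
For every sufficiently small $\eps>0$, there are a perturbation $K^\eps$ and a $D$-valued process $X^\eps$, both adapted to the augmented filtration of $(\Lambda_0,\B)$, which satisfy \eqref{eq:pert} on $[0,\infty)$ and \eqref{eq:bounds}.
\end{lemma}

\begin{proof}
Assume $2(n+1)\eps<1$. Let $D_\eps$ be the compact set of those $x\in D$ whose gaps $g_{i,i+1}$, $0\le i\le n$, are all at least $\eps$. Define the restart map
\[
R(x)_i=\bigl(1-2(n+1)\eps\bigr)x_i+2i\eps,\qquad0\le i\le n+1,
\]
which fixes $x_0=0$ and $x_{n+1}=1$. It sends $\bar D$ into $D_{2\eps}$, and $|R(x)-x|\le C\eps$. It multiplies each $g_{ij}$ by at least $1-2(n+1)\eps$, so it lowers each term of $V$ by at most $2(n+1)\eps$. If $x\in\partial D_\eps$, one gap equals $\eps$ and is raised to at least $2\eps$. Since $\gamma<1$, it follows that for small $\eps$,
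\begin{equation}\label{eq:gain}
V(R(x))-V(x)\ge(2^\gamma-1)\eps^\gamma-C\eps\ge c\,\eps^\gamma\qquad\text{for all }x\in\partial D_\eps .
\end{equation}

On $D_\eps$, the coefficients $\sigma$ and $b$ agree with globally Lipschitz functions, so Theorem \ref{thm:ito} allows the following construction. Put $\tau_0=0$ and $X^\eps_0=R(\Lambda_0)$. From time $\tau_m$, if it is finite, let $X^\eps$ follow \eqref{eq:J} until the time $\tau_{m+1}$ at which it reaches $\partial D_\eps$. If that time is finite, set $X^\eps_{\tau_{m+1}}=R(X^\eps_{\tau_{m+1}-})$.

Let $N_t$ be the number of $m\ge1$ with $\tau_m\le t$. Apply It\^o's formula to $V(X^\eps)$ on $[0,t\wedge\tau_m]$. The stochastic integral is centred because $\nabla V$ is bounded on $D_\eps$. Using $0\le V\le C$, Lemma \ref{lem:V} between the jumps and \eqref{eq:gain} at the jumps, we get
\[
\E\int_0^{t\wedge\tau_m}W(X^\eps_s)\,ds+\eps^\gamma\,\E[N_t\wedge m]\le C(1+t).
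\]
Let $m\to\infty$. We obtain $\E N_t\le C(1+t)\eps^{-\gamma}$, so $\tau_m\to\infty$ a.s.\ and $X^\eps$ is defined for all times. We also obtain the second bound in \eqref{eq:bounds}. Equation \eqref{eq:pert} holds with $K^\eps_t$ equal to the sum of the displacements made by $R$ during $[0,t]$, and
\[
\E\|K^\eps\|_t\le C\eps\,(1+\E N_t)\le C(1+t)\eps^\theta.\qedhere
\]
\end{proof}

\section{Appendix}

Lemma \ref{lem:restart} uses It\^o's classical existence theorem; see \cite[Chapter 5, Theorems 2.5 and 2.9]{KS}.

\begin{theorem}\label{thm:ito}
Let $\tilde\sigma:\R^n\to\R^{n\times n}$ and $\tilde b:\R^n\to\R^n$ be globally Lipschitz. Let $\tilde\B$ be an $n$-dimensional Brownian motion and $\chi$ a bounded random vector independent of it. Then the equation $dX_t=\tilde\sigma(X_t)d\tilde\B_t+\tilde b(X_t)dt$ with $X_0=\chi$ has a unique continuous solution on $[0,\infty)$ adapted to the augmented filtration of $(\chi,\tilde\B)$.
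\end{theorem}

We apply it conditionally on $\{\tau_m<\infty\}$, with $\chi=X^\eps_{\tau_m}$ and $\tilde\B=\B_{\tau_m+\cdot}-\B_{\tau_m}$, which is a Brownian motion independent of $\mathcal F_{\tau_m}$.

\end{document}
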